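\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A short proof of the error estimate for asymptotic-preserving neural networks for gray radiative transfer equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Li, Jiang, Sun, Xu and Zhou that the micro-macro asymptotic-preserving loss for the gray radiative transfer equations bounds the squared $L^\infty(L^2)$ error. The temperature error is regarded as the intensity error at one additional velocity, namely zero. The coupled nonlinear error system then reduces to a scalar free-transport inequality, and one weighted energy identity finishes the proof. The same identity treats the Dirichlet, reflecting and periodic boundary conditions, and for the last two it supplies a boundary estimate that the original argument omits. Positive lower bounds on the opacity and the temperature are not needed.
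\end{abstract}

\end{frontmatter}

\section{Introduction}

The gray radiative transfer equations (GRTEs) couple a transport equation for photons to a nonlinear equation for the temperature of the surrounding material. When the Knudsen number $\epsilon$ is small, the system behaves like a nonlinear diffusion equation. The loss of a physics-informed neural network \cite{RPK} does not capture this limit. Asymptotic-preserving neural networks (APNNs) \cite{JMW} therefore minimize the residuals of a micro-macro reformulation.

Several estimates of the error by the loss are available for linear transport. Mishra and Molinaro \cite{MM} and Chen, Liu and Mu \cite{CLM} proved such estimates for inflow data, and the reflecting case is stated without proof in \cite[Remark 4.5]{CLM}. Bounds uniform in $\epsilon$ were obtained in \cite{LWX} for the steady equation and in \cite{BCW} for a parity decomposition of the unsteady one.

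For the nonlinear GRTEs, Li, Jiang, Sun, Xu and Zhou constructed an APNN loss and showed that it controls the error \cite[Theorem 4.1]{LJSXZ}. Theirs is the only proof of this theorem known to us, and we refer throughout to its arXiv version. It derives separate energy inequalities for the intensity and the temperature, bounds the damping in each from below, splits the coupling terms with two Young parameters, and merges the results through five auxiliary constants. It is complete for Dirichlet data. For reflecting and periodic conditions, the boundary flux is written as a product of the boundary residual and the trace of the error. This trace is not part of the loss, and the product is left unestimated.

In this work, we prove the theorem with one unknown and one energy identity. We adjoin the velocity $0$ to the sphere of directions and place the temperature error there. Absorption, emission and energy exchange then enter through a single Lipschitz bound, so the second energy estimate, the damping bounds and the Young parameters all disappear. The energy carries a weight that counts an outgoing photon slightly more than the incoming photon paired with it, and the boundary flux is bounded by completing a square. For Dirichlet data the weight is $1$.

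The ingredients have precedents. The recombination of the micro-macro residuals and the closing use of Gronwall's inequality are as in \cite{LJSXZ}. The linear collision operator is treated as a bounded perturbation in \cite{CLM}, and particles at rest are a familiar device in discrete velocity models. Multipliers built from $\Omega\cdot n_r$ come from kinetic trace theory \cite{Mi} and are used to modify energy weights in \cite{CM}. No result of these papers is needed in the proof.

Section~\ref{sec2} fixes the model and Section~\ref{sec3} the loss. The theorem is stated in Section~\ref{sec4}, and Section~\ref{sec5} concludes. Appendix A contains the whole proof.

\section{The GRTEs and boundary conditions}\label{sec2}

\subsection{The gray radiative transfer equations}

Let $\tau=[0,t_f]$, and let $D\subset\mathbb R^3$ be a bounded Lipschitz domain with outer unit normal $n_r$. Write
\[
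\langle f\rangle=\frac1{4\pi}\int_{S^2}f\,\mathrm d\Omega,
\qquad
Q(I,T)=\sigma\Big(\frac{ac}{4\pi}T^4-I\Big).
\]
The GRTEs for the intensity $I(t,r,\Omega)$ and the temperature $T(t,r)$ are
\begin{subequations}\label{grte}
\begin{align}
\frac{\epsilon^2}{c}\partial_tI+\epsilon\,\Omega\cdot\nabla_rI-Q(I,T)&=0
&&\text{in }\tau\times D\times S^2,\\
\epsilon^2C_v\partial_tT+4\pi\langle Q(I,T)\rangle&=0
&&\text{in }\tau\times D,
\end{align}
\end{subequations}
with initial values $I_0$ and $T_0$. Here $a,c>0$ are constants and $\sigma$ is the opacity. The heat capacity $C_v$ may depend on $(t,r)$, provided that $\inf C_v>0$.

\subsection{The boundary conditions}\label{sec:bc}

The outflow and inflow sets
\[
\gamma_\pm=\{(r,\Omega)\in\partial D\times S^2:\ \pm\,\Omega\cdot n_r>0\}
\]
carry the product of the surface measures. At $p=(r,\Omega)\in\gamma_-$ we impose one of the following conditions.
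\begin{enumerate}[(1)]
\item Dirichlet: $I(t,p)=I_B(t,p)$, with $I_B$ given.
\item Reflecting: $I(t,p)=I(t,p')$, with $p'=(r,\Omega-2(\Omega\cdot n_r)n_r)$.
\item Periodic: $I(t,p)=I(t,p')$, with $p'=(S(r),\Omega)$. Up to null sets, $S$ is a measure-preserving bijection of $\partial D$ with $n_{S(r)}=-n_r$.
\end{enumerate}
For (3), the domain is described in \cite{LJSXZ} only as symmetric. We take this to mean either a parallelepiped, such as a box, whose opposite faces are identified by translation, or a $C^2$ domain with any $S$ as above.

In (2) and (3), the map $p\mapsto p'$ is a measure-preserving bijection from $\gamma_-$ to $\gamma_+$, and it leaves $|\Omega\cdot n_r|$ unchanged.

\section{The asymptotic-preserving loss function}\label{sec3}

Fix a reference opacity $\sigma_0>0$ and put $\kappa=\epsilon/\sqrt{\sigma_0}$. The networks produce differentiable functions $\rho(t,r)$, $g(t,r,\Omega)$ and $T(t,r)$, and the approximate intensity is $I=\rho+\kappa g$. The residuals of the micro-macro system are
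\begin{align*}
R_1&=\frac1c\partial_t\rho+\frac1{\sqrt{\sigma_0}}\langle\Omega\cdot\nabla_rg\rangle+\frac{C_v}{4\pi}\partial_tT,\\
R_2&=\frac{\epsilon^2}{c}\partial_tg+\epsilon\,\Omega\cdot\nabla_rg-\epsilon\langle\Omega\cdot\nabla_rg\rangle+\sqrt{\sigma_0}\,\Omega\cdot\nabla_r\rho+\sigma g,\\
R_3&=\epsilon^2C_v\partial_tT-\sigma(4\pi\rho-acT^4),\\
R_4&=\langle g\rangle .
\end{align*}
On $\tau\times\gamma_-$, the boundary residual is $R_5=I-I_B$ in case (1), and $R_5(t,p)=I(t,p)-I(t,p')$ in cases (2) and (3). Given weights $\lambda_1,\lambda_2,\lambda_3>0$, the loss of \cite{LJSXZ} is
\begin{equation}\label{loss}
\begin{aligned}
L^\epsilon_{\mathrm{APNNs}}={}&\sum_{i=1}^3\|R_i\|_{L^2}^2+\lambda_3\|R_4\|_{L^2}^2+\lambda_1\|R_5\|_{L^2}^2\\
&+\lambda_2\big(\|I(0)-I_0\|_{L^2}^2+\|T(0)-T_0\|_{L^2}^2\big),
\end{aligned}
\end{equation}
where each norm is taken over the domain of the function inside it.

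\section{The convergence analysis}\label{sec4}

From now on $(I,T)$ is the approximation of Section~\ref{sec3}, and $(I^*,T^*)$ solves \eqref{grte} with its initial and boundary conditions.

\medskip
\noindent\textbf{Assumption 4.1.} For some constants $\sigma_{\max}$ and $T_{\max}$,
\[
0\le\sigma\le\sigma_{\max},\qquad 0\le T,\,T^*\le T_{\max}\qquad\text{in }\tau\times D.
\]

\begin{remark}
{\rm This is the assumption of \cite{LJSXZ} without the positive lower bounds. As in the proof given there, the same coefficient $\sigma$ appears in the equations and in the loss. It may be any measurable function of $(t,r)$. Remark~\ref{rem:sigma} covers the case in which $\sigma(r,T)$ is evaluated separately at $T$ and at $T^*$.}
\end{remark}

\begin{remark}
{\rm Variants of the loss in \cite{LJSXZ} add labeled data or a boundary penalty on $\nabla_r\rho$, integrate the periodic mismatch over the whole boundary, or penalize the boundary mismatches of $\rho$ and $g$ separately. Each of them dominates \eqref{loss} up to a constant factor, so the theorem applies to them as well.}
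\end{remark}

\begin{theorem}\label{main}
Let $I,I^*\in C^1(\tau\times\overline D;L^2(S^2))$ and $T,T^*\in C^1(\tau;L^2(D))$, and let Assumption 4.1 hold. Then, for each of the boundary conditions in Section~\ref{sec:bc},
\begin{equation}\label{est}
\|I-I^*\|^2_{L^\infty(\tau;L^2(D\times S^2))}+\|T-T^*\|^2_{L^\infty(\tau;L^2(D))}
\le C(\epsilon)\,L^\epsilon_{\mathrm{APNNs}}.
\end{equation}
One can take $C(\epsilon)=C\epsilon^{-2}e^{Ct_f/\epsilon^2}$. The constant $C$ depends only on $a$, $c$, $\inf C_v$, $\sigma_0$, $\sigma_{\max}$, $T_{\max}$, the weights $\lambda_i$ and an upper bound for $\epsilon$, and in cases {\rm(2)} and {\rm(3)} also on $D$.
\end{theorem}

The constant is independent of the network and depends on $\epsilon$ in the same way as the one in \cite{LJSXZ}. We prove the theorem in Appendix A.

\section{Conclusion}\label{sec5}

We have derived the APNN error estimate for the GRTEs from the Lipschitz continuity of the exchange term $Q$ and one energy identity for free transport. The argument covers all three boundary conditions and needs no bound on the trace of the network. Like the original theorem, it concerns the loss with exact integrals, and its constant grows as $\epsilon\to0$.

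\begin{appendices}
\section{Proof of Theorem~\ref{main}}

We write $A\lesssim B$ if $A\le CB$ with a constant $C$ of the kind allowed in the theorem. Let $V=S^2\cup\{0\}$, with surface measure on $S^2$ and unit mass at $0$, and let $\|\cdot\|$ be the norm of $L^2(D\times V)$. Set
\[
u(t,r,\Omega)=\begin{cases}I-I^*,&\Omega\in S^2,\\ T-T^*,&\Omega=0,\end{cases}
\qquad
\mathcal A=\epsilon^2\partial_t+c\epsilon\,\Omega\cdot\nabla_r .
\]
At $\Omega=0$ the operator $\mathcal A$ is just $\epsilon^2\partial_t$. With $\ell(t)=\sum_{i=1}^5\|R_i(t)\|_{L^2}^2$, the definition \eqref{loss} gives
\[
\|u(0)\|^2+\int_\tau\ell\,\mathrm dt\lesssim L^\epsilon_{\mathrm{APNNs}}.
\]

\medskip
\noindent\textbf{Step 1: the transport inequality.}
Since $I=\rho+\kappa g$, the definitions of the residuals give
\begin{align*}
\frac{\epsilon^2}{c}\partial_tI+\epsilon\,\Omega\cdot\nabla_rI-Q(I,T)&=\epsilon^2R_1+\kappa R_2-\frac{R_3}{4\pi},\\
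\epsilon^2C_v\partial_tT+4\pi\langle Q(I,T)\rangle&=R_3-4\pi\kappa\sigma R_4 .
\end{align*}
Subtract \eqref{grte} for $(I^*,T^*)$, and multiply the two lines by $c$ and $1/C_v$ respectively. In both lines the derivative terms become $\mathcal Au$. By Assumption 4.1, $|Q(I,T)-Q(I^*,T^*)|\lesssim|I-I^*|+|T-T^*|$. Therefore
\begin{equation}\label{transport}
\|\mathcal Au\|^2\lesssim\|u\|^2+\ell .
\end{equation}

\medskip
\noindent\textbf{Step 2: the weight.}
Put $m=|\Omega\cdot n_r|\le1$ on $\gamma_\pm$. Let $w(r,\Omega)=e^{\Omega\cdot\nu(r)}$, where the field $\nu\in C^1(\overline D;\mathbb R^3)$ is chosen according to the boundary condition.
\begin{enumerate}[(1)]
\item Take $\nu=0$.
\item Take $\nu\cdot n_r\ge1$ almost everywhere on $\partial D$. Where $\partial D$ is a Lipschitz graph, a large constant vertical vector has this property, and a partition of unity joins these vectors (cf.\ \cite[Lemma 1.5.1.9]{Gr}).
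\item Take $\nu(r)-\nu(S(r))=n_r$. For a parallelepiped, use the linear map sending each of the three edge vectors $r-S(r)$ to the corresponding $n_r$. For a $C^2$ domain, use a $C^1$ extension of $n_r/2$.
\end{enumerate}
On passing from $p\in\gamma_-$ to $p'$, the exponent $\Omega\cdot\nu$ increases by $2m\,\nu\cdot n_r$ in case (2) and by $m$ in case (3). In both cases,
\begin{equation}\label{gain}
w(p')\ge(1+m)\,w(p).
\end{equation}

\medskip
\noindent\textbf{Step 3: the energy identity.}
Let $E(t)=\int_{D\times V}wu^2$, which is comparable to $\|u\|^2$. Integrating $\mathcal A(wu^2)$ over $D\times V$ gives
\begin{equation}\label{energy}
\epsilon^2E'=\int_{D\times V}\big(2wu\,\mathcal Au+u^2\mathcal Aw\big)+c\epsilon\,\Phi,
\qquad
\Phi=\int_{\gamma_-}mwu^2-\int_{\gamma_+}mwu^2 .
\end{equation}
Here the divergence theorem is applied to the $C^1$ field $\int_{S^2}\Omega\,wu^2\,\mathrm d\Omega$, as the velocity $0$ carries no flux. Since $w\lesssim1$ and $|\mathcal Aw|\lesssim1$, the volume integral is $\lesssim E+\ell$ by \eqref{transport}.

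In case (1), $u=R_5$ on $\gamma_-$, so $\Phi\le\ell$. In cases (2) and (3), $u(t,p)=b+R_5$ with $b=u(t,p')$. The change of variables $p\mapsto p'$ and \eqref{gain} give
\[
\Phi\le\int_{\gamma_-}wm\big[(b+R_5)^2-(1+m)b^2\big]
=\int_{\gamma_-}w\big[(1+m)R_5^2-(R_5-mb)^2\big]\lesssim\ell .
\]
Thus $\epsilon^2E'\le C(E+\ell)$ in every case. By Gronwall's inequality, for all $t\in\tau$,
\[
E(t)\le e^{Ct_f/\epsilon^2}\Big(E(0)+\frac{C}{\epsilon^2}\int_\tau\ell\,\mathrm dt\Big)
\lesssim\epsilon^{-2}e^{Ct_f/\epsilon^2}L^\epsilon_{\mathrm{APNNs}}.
\]
Each term on the left of \eqref{est} is $\lesssim\sup_\tau E$, which proves the theorem. \hfill$\square$

\begin{remark}\label{rem:sigma}
{\rm Suppose that the loss uses $\sigma(r,T)$ while the equations use $\sigma(r,T^*)$, and that $\sigma$ is Lipschitz in the temperature, uniformly in $r$. The only change is that $Q(I,T)-Q(I^*,T^*)$ gains the term
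\[
\big(\sigma(r,T)-\sigma(r,T^*)\big)\Big(\frac{ac}{4\pi}(T^*)^4-I^*\Big).
\]
Its $L^2(S^2)$ norm is at most a constant times $|T-T^*|$, because $M=\sup_{t,r}\|I^*\|_{L^2(S^2)}$ is finite. Hence \eqref{transport} and the theorem still hold, with $C$ depending also on $M$ and the Lipschitz constant.

Boundedness of $\sigma$ alone would not suffice in this setting. Take $\sigma=\sigma(T)$ and a smooth $h(\Omega)\not\equiv0$ with $\langle h\rangle=0$. For every constant $\theta$, the pair
\[
T=\theta,\qquad I=\frac{ac}{4\pi}\theta^4+e^{-c\sigma(\theta)t/\epsilon^2}h
\]
is a periodic solution of \eqref{grte}. Use it, with $\rho=\langle I\rangle$, to approximate the solution with parameter $\theta^*$. The loss is $O(|\theta-\theta^*|^2)$, while for fixed $\epsilon$ the squared error is at least a positive multiple of $|\sigma(\theta)-\sigma(\theta^*)|^2$.}
\end{remark}
\end{appendices}

\end{document}
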